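\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{Characterizing the Functional Density Power Divergence Class\\ for an Arbitrary Dominating Measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The density power divergence and its logarithmic version are standard tools of robust inference. Both arise by applying one function $\varphi$, the generator, to each of three integrals that depend on a tuning parameter $\alpha>0$. For Lebesgue densities on the real line, Ray, Pal, Kar and Basu showed that this construction gives a divergence exactly when $\varphi(e^x)$ is strictly increasing and convex. We solve the same problem for a general $\sigma$-finite dominating measure, with no prior assumption on $\varphi$. The known criterion extends to every infinite measure, but not to finite ones. On an infinite sample space of finite measure $m$, such as a bounded interval, the answer changes at $\alpha=1$. For $\alpha<1$ the convexity requirement falls on $\varphi(m^{-\alpha}+e^x)$, for $\alpha=1$ this function must be strictly convex, and for $\alpha>1$ the requirement falls on $\varphi(e^x)$. On a finite alphabet with at least three letters and $\alpha\neq1$, we characterize the generators by explicit inequalities in two real variables, and we prove that convexity in no scale can describe them. For $\alpha\le1$, every finite measure admits divergences that the earlier criterion excludes.
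\end{abstract}

\section{Introduction}

Many robust estimators are defined by minimizing a divergence between the data and a model. Two widely used choices are the density power divergence (DPD) of~\cite{BHHJ} and the logarithmic density power divergence (LDPD) of~\cite{JHHB}; see also~\cite{FE}. The bridge divergences of~\cite{KMB} interpolate between them. All of these have the same form and differ only in a generating function $\varphi$. The divergences of this form make up the functional density power divergence (FDPD) class.

Ray, Pal, Kar and Basu~\cite{RPKB} defined this class for a general dominating measure on the real line and characterized it for Lebesgue measure: $\varphi(e^x)$ has to be strictly increasing and convex. Kobayashi~\cite{Kob} extended their result to non-negative functions. Roy, Basu, Ghosh and Basu~\cite{RBGB}, working with sub-probability distributions and continuously differentiable generators, obtained the same condition for the two-parameter alpha-beta family, apart from some exceptional parameter values.

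Models for proportions, directions and categorical data consist of probability densities with respect to a \emph{finite} measure. The condition of~\cite{RPKB} is still sufficient there. Its necessity, however, rests on pairs for which H\"older's inequality is almost an equality although the two norms differ. Such pairs exist if the total mass may vary, or if surplus mass can be spread thinly over a large set. Neither option is available for probability densities on a space of finite measure, and we shall see that the condition then fails to be necessary in the range $\alpha\le 1$ most used in practice.

In this article we characterize the FDPD class for every $\alpha>0$ and every $\sigma$-finite measure having three disjoint sets of positive measure. (On a space with two points the definition is already an inequality in two real variables.) Propositions~\ref{suff} and~\ref{nec} give the characterization, which contains that of~\cite{RPKB} as a special case. Together with Proposition~\ref{noscale} they show that the class can be described by a convexity condition if and only if the sample space is infinite or $\alpha=1$.

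Several of our tools come from elsewhere. For $\alpha<1$ we use the excess H\"older inequality of Pinelis~\cite{Pin}; we need a strict form of it, for which we give a short proof. For counting measure, the two shapes of density that are extremal in our problem are those that bound one R\'enyi entropy in terms of another~\cite{Har,SI}. Here we need extremal \emph{pairs} of densities, for arbitrary weights, and we find them by combining duality with the sign-change method of Karlin and Novikoff~\cite{KN}. To avoid smoothness assumptions we touch $\varphi$ by smooth test functions, as in the theory of viscosity solutions~\cite{CIL}.

\section{The DPD and the LDPD on a General Sample Space}

Let $(\mathcal X,\mathcal F,\mu)$ be a $\sigma$-finite measure space containing three disjoint sets of positive measure. Integrals are taken with respect to $\mu$ unless a variable is shown, and null sets are ignored. Fix $\alpha>0$ and put $p:=1+\alpha$. Let $\mathcal L$ be the set of probability densities $f$ with $H(f):=\int f^p<\infty$. To a pair $g,f\in\mathcal L$ we attach the numbers
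\[
A:=H(f),\qquad B=B(g,f):=\int f^\alpha g,\qquad C:=H(g).
\]
The inequalities of H\"older and Young give
\begin{equation}\label{holder}
B\le A^{\alpha/p}C^{1/p}\le\frac{\alpha A+C}{p},
\end{equation}
and the first inequality is strict unless $f=g$. This is why
\[
\mathrm{DPD}_\alpha(g,f)=\frac{\alpha A+C-pB}{\alpha}\qquad\text{and}\qquad
\mathrm{LDPD}_\alpha(g,f)=\frac{\alpha\log A+\log C-p\log B}{\alpha}
\]
are divergences.

The values that $A$, $B$ and $C$ can take depend on $\mu$. Define
\[
m:=\mu(\mathcal X),\qquad a:=\inf\{\mu(E):\mu(E)>0\},\qquad c:=m^{-\alpha}\in[0,\infty),\qquad d:=a^{-\alpha}\in(0,\infty].
\]
Note that $m\ge 3a$. If $m<\infty$ and $a>0$, then $\mathcal X$ is a finite union of atoms and we call it a \emph{finite alphabet}. Otherwise we call it infinite. For a non-negative function $k$ with finite positive integral we write $[k]:=k/\int k$. We put $u_E:=[\one_E]$, and $u:=u_{\mathcal X}$ if $m<\infty$.

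The set $I:=H(\mathcal L)$ satisfies $(c,d)\subseteq I\subseteq[c,d]$. The first inclusion holds because $H(u_E)=\mu(E)^{-\alpha}$ and $H$ is continuous on segments. If $m<\infty$, Jensen's inequality gives $H(f)\ge c$, with equality only for $f=u$. If $a>0$, then $f\le1/a$, so $H(f)\le d$, with equality only for $f=u_E$ where $\mu(E)=a$. By~(\ref{holder}), every value $B>c$ belongs to $I$. Values $B<c$ can also occur when $m<\infty$. In that case we have, again by Jensen's inequality,
\begin{equation}\label{unif}
B(g,u)=c,\qquad B(u,f)\le c\ \text{ if }\alpha\le1,\qquad B(u,f)>c\ \text{ if }\alpha>1\text{ and }f\ne u.
\end{equation}

\section{The FDPD and the Conditions on its Generator}

For $\varphi:[0,\infty)\to[-\infty,\infty]$, the FDPD of~\cite{RPKB} is $\mathrm{FDPD}_{\varphi,\alpha}:=\Delta_\varphi/\alpha$, where
\[
\Delta_\varphi(g,f):=\alpha\varphi(A)+\varphi(C)-p\,\varphi(B).
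\]
We call $\varphi$ \emph{valid} if, for all $g,f\in\mathcal L$, this expression is a well-defined element of $[0,\infty]$ that vanishes exactly when $g=f$. Some of our conditions refer to the following simple densities.

\begin{definition}
Let $m<\infty$. A \emph{staircase} is a function $k=\one_S+y\one_T$, where $\mu(S)>0$, $0\le y<1$, and $T$ is either empty or an atom disjoint from $S$. We call $[k]$ a \emph{staircase density}. Two densities form a \emph{step pair} if one of them is a staircase density $[k]$ and the other is a function of $k$.
\end{definition}

We shall impose three conditions. The first concerns monotonicity.
\begin{itemize}
\item[(M)] $\varphi$ is finite on $I$ and strictly increasing on $I\cup\{c\}$.
\end{itemize}
The second, condition (C), concerns curvature. Exactly one of its five cases applies to a given $\mu$ and $\alpha$.
\begin{itemize}
\item[(C1)] \emph{If $m=\infty$, or if $a=0$ and $\alpha>1$:} the function $\varphi(e^x)$ is convex on $\{x\in\mathbb R:e^x\in I\}$.
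\item[(C2)] \emph{If $m<\infty$, $a=0$ and $\alpha<1$:} the function $\varphi(c+e^x)$ is convex on $\mathbb R$.
\item[(C3)] \emph{If $m<\infty$ and $\alpha=1$:} the function $\varphi(c+e^x)$ is strictly convex on $\{x\in\mathbb R:c+e^x\in I\}$.
\item[(C4)] \emph{If $\mathcal X$ is a finite alphabet and $\alpha<1$:} for all distinct $s,t\in[a/m,1]$,
\[
p\,\varphi(G(s,t))<\alpha\varphi(G(s,s))+\varphi(G(t,t)),\qquad\text{where}\quad G(s,t):=\frac{s^\alpha t}{a^\alpha}+\frac{(1-s)^\alpha(1-t)}{(m-a)^\alpha}.
\]
\item[(C5)] \emph{If $\mathcal X$ is a finite alphabet and $\alpha>1$:} for every non-constant staircase $k$ and every $\theta\in(0,1]$, with $\bar k:=(1-\theta)k+\theta$, we have $\Delta_\varphi(g,f)>0$ at the two pairs
\begin{equation}\label{pairs}
(g,f)=\big([\bar k^{1/\alpha}],\,[k^{1/\alpha}]\big)\qquad\text{and}\qquad (g,f)=\big([k\,\bar k^{1/\alpha-1}],\,[\bar k^{1/\alpha}]\big).
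\end{equation}
\end{itemize}
Condition (C5) is a finite list of inequalities in the two variables $y$ and $\theta$. For counting measure only the vectors $k=(1,\dots,1,y,0,\dots,0)$ need be considered.

The third condition concerns the values of $\varphi$ below $c$, and is void if $m=\infty$.
\begin{itemize}
\item[(L)] $\Delta_\varphi(g,f)>0$ for every step pair with $B(g,f)<c$.
\end{itemize}

\begin{remark}\label{remL}
Under (M), condition (L) holds automatically if $\varphi\le\varphi(c)$ on $[0,c)$, since $B<c$ forces $A>c$. It can therefore be ignored for non-decreasing generators. We include it because a valid generator need not be monotone below $c$. For example, let $m<\infty$ and $\alpha=1$, and take $\varphi(x)=x-c$ for $x\ge c$ and $\varphi(x)=(c-x)/2$ for $x<c$. This generator is valid, because $B-c=\int(f-u)(g-u)$ and so
\begin{equation}\label{cs}
|B-c|\le\sqrt{(A-c)(C-c)}\qquad(\alpha=1).
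\end{equation}
\end{remark}

\section{Characterization of the FDPD Family for a General Measure}

We begin with sufficiency. The bounds on $B$ that it requires are proved in the Appendix.

\begin{proposition}\label{suff}
If $\varphi:[0,\infty)\to[-\infty,\infty]$ satisfies {\rm(M)}, {\rm(C)} and {\rm(L)}, then $\varphi$ is valid.
\end{proposition}

\begin{proof}
Since $\varphi(A)$ and $\varphi(C)$ are finite, $\Delta_\varphi$ is well defined and vanishes when $g=f$. Let $g\ne f$.

If $B<c$, Lemma~\ref{low} gives a step pair $(g',f')$ with the same value of $B$ and with $H(f')\le A$, $H(g')\le C$. Then $\Delta_\varphi(g,f)\ge\Delta_\varphi(g',f')>0$ by (M) and (L). If $B=c$, then $\Delta_\varphi(g,f)>0$ by (M), because $A$ and $C$ are not both equal to $c$. If $B>c$ and $A=C$, then $B<A$ by~(\ref{holder}), and (M) again suffices. We may therefore assume that $B>c$ and $A\ne C$. Then $A,B,C\in I$. By~(\ref{unif}) we have $A>c$, and also $C>c$ if $\alpha\le1$.

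In case (C1) we argue as in~\cite{RPKB}. By~(\ref{holder}), monotonicity and convexity,
\[
p\,\varphi(B)<p\,\varphi(A^{\alpha/p}C^{1/p})\le\alpha\varphi(A)+\varphi(C).
\]
In cases (C2) and (C3), Lemma~\ref{excess} and~(\ref{cs}) give instead
\begin{equation}\label{shifted}
p\,\varphi(B)\le p\,\varphi\big(c+(A-c)^{\alpha/p}(C-c)^{1/p}\big)\le\alpha\varphi(A)+\varphi(C).
\end{equation}
The first inequality is strict in case (C2), and the second is strict in case (C3).

In cases (C4) and (C5), Lemmas~\ref{spike} and~\ref{upper} show that the condition includes an inequality $p\,\varphi(B')<\alpha\varphi(A)+\varphi(C)$, where $B'\ge B$ is the value of $B$ at another pair of densities. As $B'\in I$, we have $\varphi(B)\le\varphi(B')$, and the result follows.
\end{proof}

For the converse we need a local expansion. Given finitely many disjoint sets of finite positive measure, called \emph{cells}, the mixtures of their uniform densities form a simplex $\Sigma\subseteq\mathcal L$. Let $f$ lie in the relative interior of $\Sigma$, and let $\xi$ be twice continuously differentiable near $A_0:=H(f)$. Integrals involving powers of $f$ are taken over the cells. As $f_0,f_1\to f$ in $\Sigma$, with $w:=f_1-f_0$,
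\begin{equation}\label{taylor}
\Delta_\xi(f_1,f_0)=\frac{p\alpha}{2}\Big\{\xi'(A_0)\int f^{\alpha-1}w^2+\xi''(A_0)\Big(\int f^\alpha w\Big)^2\Big\}+o\Big(\int w^2\Big).
\end{equation}
To see this, put $f_t:=f_0+tw$. The function $t\mapsto\Delta_\xi(f_t,f_0)$ and its derivative vanish at $0$, and its second derivative is
\[
p\alpha\,\xi'(H(f_t))\int f_t^{\alpha-1}w^2+p^2\xi''(H(f_t))\Big(\int f_t^\alpha w\Big)^2-p\,\xi''(B(f_t,f_0))\Big(\int f_0^\alpha w\Big)^2.
\]
Taylor's formula now gives~(\ref{taylor}). Next define
\[
R(f):=\int f^{1-\alpha},\qquad V(f):=H(f)-\frac1{R(f)},\qquad q:=f-\frac{f^{1-\alpha}}{R(f)},
\]
with $q=0$ off the cells. Direct calculation gives
\begin{equation}\label{q}
\int q=0,\qquad\int f^\alpha q=\int f^{\alpha-1}q^2=V(f).
\end{equation}
Thus $V(f)>0$ exactly when $f$ is not constant on its support. Since $\int w=0$, we have $\int f^\alpha w=\int f^{\alpha-1}qw$, and the Cauchy--Schwarz inequality yields
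\begin{equation}\label{Vbound}
\Big(\int f^\alpha w\Big)^2\le V(f)\int f^{\alpha-1}w^2.
\end{equation}

\begin{proposition}\label{nec}
If $\varphi:[0,\infty)\to[-\infty,\infty]$ is valid, then it satisfies {\rm(M)}, {\rm(C)} and {\rm(L)}. Moreover, if $\alpha>1$, then $\varphi(e^x)$ is convex on the non-empty interval where $(m-a)^{-\alpha}<e^x<d$, whatever the measure $\mu$.
\end{proposition}

\begin{proof}
Conditions (L) and (C5) assert positivity at particular pairs of distinct densities, so they hold. The same is true of (C4), by the identity in Lemma~\ref{spike}. Since $\Delta_\varphi(f,f)$ is well defined, $\varphi$ is finite on $I$. We prove the rest in five steps.

\emph{Step 1: monotonicity.} Fix $A_0\in(c,d)$. Choose at least three cells such that their union $F$ and one of the cells $E$ satisfy $H(u_F)<A_0<H(u_E)$. They can be taken from the partition generated by a small set, a large set and three disjoint sets, all of finite positive measure. The simplex $\Sigma$ has dimension at least two. Hence its relative interior contains a segment $(f_s)_{0\le s\le1}$, not collinear with $u_F$, on which $H>A_0+\delta$. Here $\delta>0$ is chosen so that also $H(u_F)<A_0-\delta$.

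The function $H$ is strictly convex on $\Sigma$ and is minimized at $u_F$. For $|A-A_0|\le\delta$ there is therefore a unique point $g_{A,s}$ of the segment from $u_F$ to $f_s$ at which $H=A$, and it depends continuously on $(A,s)$. The number $B(g_{A,s},g_{A,0})$ equals $A$ at $s=0$. At $s=1$ it is at most $A-\eta$ for some $\eta>0$ independent of $A$, by~(\ref{holder}) and compactness. So every $B\in[A-\eta,A)$ arises from two distinct densities with $C=A$, and validity gives $\varphi(B)<\varphi(A)$. Thus $\varphi$ is strictly increasing near every point of $(c,d)$, and hence on $(c,d)$.

We turn to the endpoints. If $m<\infty$, taking $f=u$ gives $\varphi(c)<\varphi(C)$ for all $C\in I\setminus\{c\}$. If $m=\infty$ and $x\in(0,d)$, take uniform densities on two disjoint sets so large that $A,C<x$. Then $B=0$, and so $\varphi(0)<\varphi(x)$. If $d\in I$, take $g=u_E$ with $\mu(E)=a$, and $f=(1-\epsilon)u_E+\epsilon u_F$ with $F$ disjoint from $E$. For small $\epsilon>0$,
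\[
c<A=(1-\epsilon)^pd+\epsilon^pH(u_F)<B=(1-\epsilon)^\alpha d<d.
\]
Hence $\varphi(d)>p\,\varphi(B)-\alpha\varphi(A)>\varphi(B)$, with $B$ arbitrarily close to $d$. This proves (M).

\emph{Step 2: continuity on $(c,d)$.} Let $f$ be a simple density with $H(f)=A_0$ and $V:=V(f)>0$. The density $g_{A_0,0}$ of Step~1 is one example. By~(\ref{q}), the pair $(f+tq,f+sq)$ has, up to terms $O(s^2+t^2)$,
\begin{equation}\label{first}
A=A_0+pVs,\qquad B=A_0+V(\alpha s+t),\qquad C=A_0+pVt.
\end{equation}
Take $t=-\alpha s/2$ and let $s\downarrow0$. Then $A$ and $B$ tend to $A_0$ from above and $C$ tends to $A_0$ from below. We obtain $p\,\varphi(A_0+)\le\alpha\varphi(A_0+)+\varphi(A_0-)$, so $\varphi$ is continuous at $A_0$.

\emph{Step 3: a criterion for convexity.} Let $J\subseteq(c,d)$ be an open interval and let $0\le\sigma\le c$. Suppose that for each $A_0\in J$ there are simple densities $f_n$ with $H(f_n)=A_0$ and $1/R(f_n)\to\sigma$. We claim that $\psi(x):=\varphi(\sigma+e^x)$ is convex on $\{x:\sigma+e^x\in J\}$.

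Otherwise $\psi$ exceeds its chord $\ell$ somewhere on an interval $[x_1,x_2]$. For small $\epsilon>0$ the continuous function $\psi(x)-\ell(x)-\epsilon(x-x_1)(x_2-x)$ attains its maximum at an interior point $x_0$. Hence there is a quadratic $Q$ with $Q''=-2\epsilon$, $Q(x_0)=\psi(x_0)$ and $Q\ge\psi$ near $x_0$. Put $A_0:=\sigma+e^{x_0}$ and $\xi(z):=Q(\log(z-\sigma))$. Then $\xi\ge\varphi$ near $A_0$, with equality at $A_0$, and
\[
\xi'(A_0)+(A_0-\sigma)\xi''(A_0)=-\frac{2\epsilon}{A_0-\sigma}<0.
\]
Since $V(f_n)\to A_0-\sigma$, we can fix $f=f_n$ such that $V:=V(f)>0$ and $\xi'(A_0)+V\xi''(A_0)<0$. By~(\ref{first}) and the implicit function theorem, there is $t=-\alpha s+o(s)$ for which the pair $(f+tq,f+sq)$ has $B=A_0$ exactly. At this pair, (\ref{taylor}) and~(\ref{q}) give
\[
\Delta_\varphi\le\Delta_\xi=\frac{p^3\alpha}{2}\,V\big\{\xi'(A_0)+V\xi''(A_0)\big\}s^2+o(s^2).
\]
This is negative for small $s\neq0$, which contradicts validity.

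\emph{Step 4: construction of the densities.} For disjoint $E,F$ and $0<t<1$, the density $f=tu_E+(1-t)u_F$ has
\[
H(f)=t^p\mu(E)^{-\alpha}+(1-t)^p\mu(F)^{-\alpha},\qquad R(f)=t^{1-\alpha}\mu(E)^\alpha+(1-t)^{1-\alpha}\mu(F)^\alpha.
\]
If $\mu(F)^{-\alpha}<A_0<\mu(E)^{-\alpha}$, we can choose $t$ so that $H(f)=A_0$, and then $t^p\le A_0\mu(E)^\alpha<1$.

(i) Let $m=\infty$. Fix $E$ and let $\mu(F)\to\infty$. Then $t$ stays away from $1$, so $R(f)\to\infty$. Step~3 applies with $\sigma=0$ and $J=(0,d)$.

(ii) Let $m<\infty$, $a=0$ and $\alpha<1$. Take $F=\mathcal X\setminus E$ and let $\mu(E)\to0$. Then $t\to0$ and $R(f)\to m^\alpha$. Step~3 applies with $\sigma=c$ and $J=(c,\infty)$, which proves (C2).

(iii) Let $m<\infty$, $\alpha>1$ and $(m-a)^{-\alpha}<A_0<d$. Partition $\mathcal X$ into at least three cells, one of which satisfies $H(u_{\mathcal X\setminus E})<A_0<H(u_E)$. The relative boundary $\partial\Sigma$ is connected and contains both $u_E$ and $u_{\mathcal X\setminus E}$. For small $\epsilon>0$, the connected set $(1-\epsilon)\partial\Sigma+\epsilon u$ therefore contains a density $f$ with $H(f)=A_0$. This density equals $\epsilon/m$ on some cell, so $R(f)\to\infty$ as $\epsilon\to0$. Step~3 applies with $\sigma=0$ and $J=((m-a)^{-\alpha},d)$.

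Parts (i) and (iii) prove the last assertion of the proposition, and they prove (C1) on the interior of its interval.

\emph{Step 5: the endpoints in {\rm(C1)}, and the case {\rm(C3)}.} By monotonicity, convexity extends to the right endpoint when $d\in I$. In (C1) the left endpoint $c$ lies in $I$ only if $m<\infty$, and then $\alpha>1$. Take $g=u$ and let $f\to u$ along a segment. By~(\ref{unif}), $A$ and $B$ both tend to $c$ from above, so $\varphi(c)\ge\varphi(c+)$. Thus $\varphi$ is right continuous at $c$, and (C1) follows.

Finally let $m<\infty$ and $\alpha=1$. For $f\ne u$ and $0<\theta<1$, the density $g=u+\theta(f-u)$ gives $B-c=\theta(A-c)$ and $C-c=\theta^2(A-c)$. Hence $\varphi(c+e^x)$ is strictly midpoint convex. It is increasing, and continuous on the interior of its interval, so it is strictly convex.
\end{proof}

Conditions (C1)--(C3) ask that $\varphi$ be convex in the scale $\log x$ or $\log(x-c)$. One might expect that (C4) and (C5) amount to convexity in some other scale. The next result rules this out, even if we disregard the difference between convexity and strict convexity.

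\begin{proposition}\label{noscale}
Let $\mathcal X$ be a finite alphabet and let $\alpha\ne1$. There is no continuous strictly increasing $\chi:(c,d)\to\mathbb R$ such that, for every continuous strictly increasing $\varphi:[0,\infty)\to\mathbb R$,
\[
\varphi\circ\chi^{-1}\text{ is strictly convex}\ \Longrightarrow\ \varphi\text{ is valid}\ \Longrightarrow\ \varphi\circ\chi^{-1}\text{ is convex}.
\]
\end{proposition}

\begin{proof}
Replacing $\mu$ by $\mu/m$ multiplies $A$, $B$ and $C$ by $m^\alpha$, so we may assume $m=c=1$. Suppose that $\chi$ exists. The identity is valid, so $\chi$ is concave and hence bounded above. For $\epsilon>0$ the bounded function $(e^{\epsilon\chi}-1)/\epsilon$ has a continuous strictly increasing extension to $[0,\infty)$, which must be valid. Letting $\epsilon\to0$ gives
\begin{equation}\label{chi}
\Delta_\chi\ge0\qquad\text{whenever }A,B,C\in(1,d).
\end{equation}

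Put $r:=(\alpha-1)/(2\alpha)\neq0$. Fix a non-zero $\rho\in(r,1)$, and let $P(x):=(x-1)^\rho/\rho$ for $x>1$. We shall show that $P$ is a convex function of $\chi$ near $1$. As $H(f)\downarrow1$ we have $f\to u=1$ uniformly, and Taylor's formula gives
\[
H(f)-1\sim\frac{p\alpha}2\int(f-1)^2,\qquad R(f)-1\sim\frac{\alpha(\alpha-1)}2\int(f-1)^2,\qquad\frac{V(f)}{H(f)-1}\to\frac{2\alpha}{p}=\frac1{1-r}.
\]
So there is $\delta\in(0,d-1)$ such that every $f$ with $A_0:=H(f)\in(1,1+\delta)$ is positive and satisfies
\begin{equation}\label{Ppos}
P'(A_0)+V(f)P''(A_0)=(A_0-1)^{\rho-1}\Big\{1-(1-\rho)\frac{V(f)}{A_0-1}\Big\}>0.
\end{equation}

Fix $A_0\in(1,1+\delta)$. There is $\eta\in(0,A_0-1)$ such that $\Delta_P\ge0$ whenever $A,B,C\in[A_0-\eta,A_0+\eta]$. Otherwise there would be pairs with $\Delta_P<0$ and $A,B,C\to A_0$. By compactness and the equality case of~(\ref{holder}), both members would converge along a subsequence to one density $f$ with $H(f)=A_0$. Since $P''<0$, this contradicts (\ref{taylor}), (\ref{Vbound}) and~(\ref{Ppos}).

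We now extend a small piece of $P$ to a generator. Let $\beta:=\min(\alpha,1)$, $\epsilon:=\beta\eta/(3p)$ and $x_\pm:=A_0\pm\epsilon$. Choose $L\ge P'(x_-)$ with $\beta L\epsilon\ge p\{P(x_+)-P(x_-)\}$, and define
\[
\varphi_0(x):=\begin{cases}P(x_-),&0\le x\le x_-,\\ P(x),&x_-\le x\le x_+,\\ P(x_+)+L(x-x_+),&x\ge x_+.\end{cases}
\]
We claim that $\Delta_{\varphi_0}\ge0$ for every pair. There are three cases.
\begin{itemize}
\item If $B\notin[x_-,x_+]$, then $\varphi_0$ agrees at $B$ with a non-decreasing affine minorant of $\varphi_0$. The claim follows from $pB\le\alpha A+C$.
\item If $B\in[x_-,x_+]$ and $\max(A,C)\ge A_0+2\epsilon$, then $\alpha\varphi_0(A)+\varphi_0(C)\ge pP(x_-)+\beta L\epsilon\ge p\,\varphi_0(B)$.
\item In the remaining case, $\alpha(A_0+2\epsilon-A)+(A_0+2\epsilon-C)\le3p\epsilon$ by~(\ref{holder}), and both terms are positive. So $A$ and $C$ lie within $\eta$ of $A_0$. Since $\varphi_0\ge P$ on $(1,\infty)$, we get $\Delta_{\varphi_0}\ge\Delta_P\ge0$.
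\end{itemize}
It follows that $\varphi_0(x)+\kappa x$ is valid for every $\kappa>0$, and so it is a convex function of $\chi$. Letting $\kappa\to0$, we see that $P\circ\chi^{-1}$ is convex near $\chi(A_0)$. As $A_0$ was arbitrary, $P\circ\chi^{-1}$ is convex and increasing on $\chi((1,1+\delta))$. By~(\ref{chi}), $\Delta_P\ge0$ whenever $A,B,C\in(1,1+\delta)$.

Take $w$ with $\int w=0$ and $\int w^2=1$, let $|x|<1/2$, and put $f=1+sw$ and $g=1+s(1+x)w$. As $s\to0$,
\[
\frac{2}{p\alpha s^2}\,(A-1,\;B-1,\;C-1)\longrightarrow\big(1,\;1+2x/p,\;(1+x)^2\big).
\]
The homogeneity of $P$ in $x-1$ therefore gives
\[
F_\rho(x):=\rho^{-1}\big\{\alpha+(1+x)^{2\rho}-p(1+2x/p)^\rho\big\}\ge0.
\]
Letting $\rho\downarrow r$, we get $F_r\ge0$ on $(-1/2,1/2)$. But $F_r(0)=0$, and
\[
\tfrac12F_r'(x)=(1+x)^{-1/\alpha}-\big\{(1+2x/p)^{p/2}\big\}^{-1/\alpha}.
\]
By Bernoulli's inequality this has the strict sign of $\alpha-1$ for every $x\ne0$. So $F_r$ is strictly monotone and takes negative values, a contradiction.
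\end{proof}

\begin{remark}
For Lebesgue measure on $\mathbb R$ we have $c=0$ and $I=(0,\infty)$, and Propositions~\ref{suff} and~\ref{nec} reduce to the characterization in~\cite{RPKB}. For counting measure on the integers the same condition is required only on $[0,1]$. For Lebesgue measure on $[0,1]$ and $\alpha<1$, a continuous strictly increasing real-valued $\varphi$ is valid if and only if $\varphi(1+e^x)$ is convex.
\end{remark}

\begin{remark}\label{new}
The proof of~(\ref{shifted}) does not use the value of $a$. So for every finite measure and every $\alpha\le1$, conditions (M) and (L) together with strict convexity of $\varphi(c+e^x)$ imply validity. For example, $\varphi(x)=\operatorname{sgn}(x-c)|x-c|^\zeta$ is valid for $0<\zeta<1$. It violates the criterion of~\cite{RPKB}, because $\varphi(e^x)$ is strictly concave just to the right of $\log c$.
\end{remark}

\begin{remark}
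Apart from the DPD, the bridge divergences of~\cite{KMB} are generated, up to constants, by $\log(x-\lambda)$ with $\lambda\le0$. We can now say exactly how far this family continues past the LDPD. Let $\lambda>0$, and put $\varphi(x)=\log(x-\lambda)$ for $x>\lambda$ and $\varphi(x)=-\infty$ otherwise. Then $\varphi$ is valid if and only if
\[
\alpha\le1\qquad\text{and}\qquad\lambda<\mu(\mathcal X)^{-\alpha}.
\]
Sufficiency follows from Remarks~\ref{remL} and~\ref{new}. Conversely, finiteness on $I$ forces $\lambda<c$, and the last assertion of Proposition~\ref{nec} excludes $\alpha>1$, since $\log(e^x-\lambda)$ is strictly concave.
\end{remark}

Propositions~\ref{suff}--\ref{noscale} thus determine the FDPD class on every sample space considered here, and identify the spaces on which it is a convexity class. In the new divergences the data still enter the objective function only through $\int f^\alpha g$, so no density estimate is needed to use them. We have not studied the efficiency or robustness of the resulting estimators, nor the corresponding question for the two-parameter family of~\cite{RBGB}.

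\section{Appendix}

Here we prove the bounds on $B$ used in Proposition~\ref{suff}. Throughout, $m<\infty$ and $g,f\in\mathcal L$.

The first lemma is a strict form of inequality~(2) of Pinelis~\cite{Pin}. Our proof uses the joint convexity of the DPD integrand, a property studied for general Bregman distances in~\cite{BB}.

\begin{lemma}\label{excess}
If $\alpha<1$, $A,C>c$ and $A\ne C$, then $B-c<(A-c)^{\alpha/p}(C-c)^{1/p}$.
\end{lemma}

\begin{proof}
Rescale so that $m=c=1$. Let $\Phi(x,y):=\alpha x^p+y^p-px^\alpha y$ on $[0,\infty)^2$. For $x,y>0$ we have $\Phi_{yy}>0$, and the Hessian of $\Phi$ has determinant
\[
(p\alpha)^2x^{\alpha-2}y^{\alpha-1}\big\{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}\big\}.
\]
This is non-negative, and positive if $x\ne y$. Put $x_0:=(A-1)^{-1/p}$ and $y_0:=(C-1)^{-1/p}$, so that $x_0\ne y_0$. Then $\Phi$ is convex and lies strictly above its tangent plane at $(x_0,y_0)$, except at that point. Since $f$ is not constant, $\int\Phi(x_0f,y_0g)>\Phi(x_0,y_0)$. This reads
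\[
p\,x_0^\alpha y_0(B-1)<\alpha x_0^p(A-1)+y_0^p(C-1)=p.\qedhere
\]
\end{proof}

\begin{definition}
A function $h:[0,\infty)\to\mathbb R$ is \emph{regular} if it is continuous and monotone, is continuously differentiable on $(0,\infty)$, and is $O(1+z^p)$. For such $h$ we write $h^\sharp(v):=h'(v^{1/\alpha})$, $v>0$.
\end{definition}

The next lemma is an instance of the method of~\cite{KN}.

\begin{lemma}\label{cross}
Let $f_1,f_2\in\mathcal L$ satisfy $H(f_1)=H(f_2)$. Suppose that $D(z):=\mu(f_2>z)-\mu(f_1>z)$ is non-negative on an interval $J\subseteq(0,\infty)$ and non-positive on $(0,\infty)\setminus J$. Let $h$ be regular. Then $\int h(f_1)\le\int h(f_2)$ if $h^\sharp$ is concave, and the reverse inequality holds if $h^\sharp$ is convex.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\int h(f_2)-\int h(f_1)=\int_0^\infty h^\sharp(z^\alpha)D(z)\,dz$. In the same way, $\int_0^\infty D(z)\,dz=\int_0^\infty z^\alpha D(z)\,dz=0$. So we may subtract any affine function $\ell$ from $h^\sharp$.

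If $J$ has endpoints $0<z_1<z_2<\infty$, let $\ell$ agree with $h^\sharp$ at $z_1^\alpha$ and $z_2^\alpha$. Then $(h^\sharp-\ell)(z^\alpha)D(z)$ is non-negative in the concave case and non-positive in the convex case. For any other $J$, either $D$, or $(z^\alpha-z_1^\alpha)D(z)$ for some $z_1$, has constant sign almost everywhere. Then $D=0$ almost everywhere.
\end{proof}

\begin{lemma}\label{stair}
For each $f\in\mathcal L$ there is a staircase density $f^*$ with $H(f^*)=H(f)$ such that $\int h(f)\le\int h(f^*)$ for every regular $h$ with $h^\sharp$ concave. Moreover, $f^*$ is joined to $u$ by a uniformly bounded, $L^1$-continuous path of staircase densities along which $H\le H(f)$.
\end{lemma}

\begin{proof}
Extend the level sets $\{f>z\}$ to a maximal chain $\mathcal C$ of measurable sets, ordered by inclusion modulo null sets. By maximality, $\mathcal C$ contains $\emptyset$ and $\mathcal X$ and is closed under countable unions and intersections. So the measures of its members form a closed subset of $[0,m]$. Again by maximality, the two members at the ends of a gap in this subset differ by an atom.

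Put $k_r:=\one_S$ if $r=\mu(S)$ with $S\in\mathcal C$, and interpolate linearly across the gaps. Then $0\le k_r\le1$, $\int k_r=r$ and $\int|k_r-k_{r'}|=|r-r'|$. For $r\in(0,m]$, $k_r/r$ is a staircase density. The function $H(k_r/r)$ is continuous in $r$ and equals $c$ at $r=m$.

If $\mathcal C$ has members of arbitrarily small positive measure, this function is unbounded. Otherwise $\mathcal C$ has a smallest non-null member $S_0$, which lies in every non-null level set of $f$. Then $f\le1/\mu(S_0)$, and so $H(f)\le H(u_{S_0})$. In either case there is a largest $r$ with $H(k_r/r)=H(f)$, and we put $f^*:=k_r/r$. The densities $k_{r'}/r'$ with $r\le r'\le m$ form the required path.

Write $k_r=\one_S+y\one_T$, where $S$ and $S\cup T$ belong to $\mathcal C$ and no member lies strictly between them. Let $D(z):=\mu(f^*>z)-\mu(f>z)$. Clearly $D\le0$ on $[1/r,\infty)$. If $D(z)>0$, then $\{f>z\}$ is a member of $\mathcal C$ strictly smaller than $S\cup T$. It is therefore contained in $S$, and so $D\ge0$ on $[z,1/r)$. Lemma~\ref{cross} applies, with $J$ the union of these intervals.
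\end{proof}

We pass from these comparisons to bounds on $B$ by two dual inequalities. We use the fact that $v\mapsto v\,\omega(1/v)$ is convex (concave) on $(0,\infty)$ whenever $\omega$ is convex (concave).

For $\varepsilon\in\{1,-1\}$ and $\tau\in\mathbb R$, consider the regular function
\begin{equation}\label{h}
h_{\varepsilon,\tau}(z):=(\tau+\varepsilon z^\alpha)_+^{p/\alpha},\qquad\text{for which}\qquad h_{\varepsilon,\tau}^\sharp(v)=\varepsilon\,p\,v\,(\varepsilon+\tau/v)_+^{1/\alpha}.
\end{equation}
H\"older's inequality gives
\begin{equation}\label{dual1}
\tau+\varepsilon B(g,f)\le\int(\tau+\varepsilon f^\alpha)_+\,g\le\Big(\int h_{\varepsilon,\tau}(f)\Big)^{\alpha/p}H(g)^{1/p},
\end{equation}
with equality throughout if $g=[(\tau+\varepsilon f^\alpha)_+^{1/\alpha}]$. In the second dual inequality it is $g$, rather than $f$, that is replaced by a staircase.

\begin{lemma}\label{dual2}
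Let $\alpha>1$ and $\varepsilon\in\{1,-1\}$. For $\tau>0$ and $y\in\mathbb R$, let $z_\tau(y)$ be the unique positive root of $z-\tau z^{1-\alpha}=y$. Let $g^*$ be the staircase density given by Lemma~\ref{stair} for $g$, and put $f_\tau:=[z_\tau(\varepsilon g^*)]$ and $\gamma_\tau:=(\alpha/p)\int z_\tau(\varepsilon g^*)$. Then $f_\tau\to u$ uniformly as $\tau\to\infty$, and
\[
\varepsilon B(g,f)-\gamma_\tau H(f)\le\varepsilon B(g^*,f_\tau)-\gamma_\tau H(f_\tau).
\]
\end{lemma}

\begin{proof}
The limit follows from $z_\tau(y)=\tau^{1/\alpha}z_1(\tau^{-1/\alpha}y)$. For $y\ge0$ let
\[
h(y):=\max_{z\ge0}\Big\{\varepsilon yz^\alpha+\alpha\tau z-\frac\alpha pz^p\Big\}.
\]
The maximum is attained at $z_\tau(\varepsilon y)$. Hence $h'(y)=\varepsilon z_\tau(\varepsilon y)^\alpha$, and $h$ is regular. The numbers $v=y^\alpha$ and $w=z_\tau(\varepsilon y)^\alpha$ are related by $v=w|1-\tau/w|^\alpha$, a convex function of $w$. If $\varepsilon=1$, then $w>\tau$; the function is increasing there, so its inverse is concave. If $\varepsilon=-1$, then $w<\tau$; the function is decreasing there, so its inverse is convex. In both cases $h^\sharp=\varepsilon w$ is concave in $v$.

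Put $\lambda:=\int z_\tau(\varepsilon g^*)$. Taking $z=\lambda f$ in the definition of $h(g)$ and using Lemma~\ref{stair}, we get
\[
\varepsilon\lambda^\alpha B(g,f)+\alpha\tau\lambda-\frac\alpha p\lambda^pH(f)\le\int h(g)\le\int h(g^*)=\varepsilon\lambda^\alpha B(g^*,f_\tau)+\alpha\tau\lambda-\frac\alpha p\lambda^pH(f_\tau).
\]
Cancel $\alpha\tau\lambda$ and divide by $\lambda^\alpha$.
\end{proof}

\begin{lemma}\label{spike}
Let $\mathcal X$ be a finite alphabet, let $\alpha<1$, and let $E$ be an atom of measure $a$. Put $\pi_t:=tu_E+(1-t)u_{\mathcal X\setminus E}$, so that $B(\pi_t,\pi_s)=G(s,t)$. If $A,C>c$, there are $s,t\in(a/m,1]$ with $A=G(s,s)$, $C=G(t,t)$ and $B\le G(s,t)$.
\end{lemma}

\begin{proof}
The function $G(t,t)=H(\pi_t)$ moves continuously from $c$ to $d$ on $[a/m,1]$, which gives $s$ and $t$. Consider $D(z):=\mu(f>z)-\mu(\pi_s>z)$. If $\min\pi_s\le z<\max f$, then $\mu(f>z)\ge a\ge\mu(\pi_s>z)$. For all other $z$ we have $D(z)\le0$. Since $\alpha<1$, the function $h_{1,\tau}^\sharp$ is convex, and Lemma~\ref{cross} gives $\int h_{1,\tau}(f)\le\int h_{1,\tau}(\pi_s)$ for every $\tau\in\mathbb R$.

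Both $\pi_s$ and $\pi_t$ take two values, the larger one on $E$. We can therefore choose $\tau$ so that $\tau+\pi_s^\alpha$ is a positive multiple of $\pi_t^\alpha$. By~(\ref{dual1}) and its equality case,
\[
\tau+B\le\Big(\int h_{1,\tau}(\pi_s)\Big)^{\alpha/p}C^{1/p}=\tau+G(s,t).\qedhere
\]
\end{proof}

\begin{lemma}\label{upper}
Let $\alpha>1$, $A>c$ and $A\ne C$. Then there is a pair $(g',f')$ of one of the two forms in~(\ref{pairs}), with $k$ non-constant and $\theta\in(0,1]$, such that $H(f')=A$, $H(g')=C$ and $B(g',f')\ge B$.
\end{lemma}

\begin{proof}
Suppose first that $A>C$. Take $f':=f^*$, and let $k:=(f^*/\max f^*)^\alpha$, a non-constant staircase. If $C=c$, then $g=u$, and we take $g':=u$, which corresponds to $\theta=1$. The claim follows from Lemma~\ref{stair} with $h(z)=z^\alpha$, for which $h^\sharp(v)=\alpha v^{1-1/\alpha}$ is concave.

If $A>C>c$, put $g':=[(\tau+(f^*)^\alpha)^{1/\alpha}]$. The value $H(g')$ moves continuously from $A$ to $c$ as $\tau$ goes from $0$ to $\infty$, so we can choose $\tau>0$ with $H(g')=C$. The function $h_{1,\tau}^\sharp$ is concave, since $\alpha>1$ and $\tau>0$. Lemma~\ref{stair} and~(\ref{dual1}) give $\tau+B\le\tau+B(g',f^*)$. This pair has the first form in~(\ref{pairs}).

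Now suppose that $C>A$, and apply Lemma~\ref{dual2} with $\varepsilon=1$. For $y\ge0$ we have $z_\tau(y)\to y$ as $\tau\to0$, so $H(f_\tau)$ moves continuously from $C$ to $c$. Choose $\tau$ with $H(f_\tau)=A$. Then $B\le B(g^*,f_\tau)$. Write $z:=z_\tau(g^*)$. The function $z^\alpha-\tau$ is strictly increasing in $g^*$ and vanishes where $g^*=0$. It is therefore equal to $\kappa k$ for some $\kappa>0$ and some non-constant staircase $k$. Since $g^*=z^{1-\alpha}(z^\alpha-\tau)$, the pair $(g^*,f_\tau)$ has the second form in~(\ref{pairs}), with $\theta=\tau/(\kappa+\tau)$.
\end{proof}

\begin{lemma}\label{low}
If $B<c$, there is a step pair $(g',f')$ with $B(g',f')=B$, $H(f')\le A$ and $H(g')\le C$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha\le1$. If $B(u,f^*)\le B$, take $g':=u$ and move $f'$ from $f^*$ to $u$ along the path of Lemma~\ref{stair}. The value $B(u,f')$ varies continuously and ends at $c$, so it equals $B$ at some point.

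Now let $B(u,f^*)>B$, and put $\tau_0:=\min(f^*)^\alpha$. Each $h_{-1,\tau}^\sharp$ is concave by~(\ref{h}), so $\int h_{-1,\tau}(f)\le\int h_{-1,\tau}(f^*)$. For $\tau=\tau_0$ the right side is zero. Hence $f^\alpha\ge\tau_0$, and so $B\ge\tau_0$. For $\tau>\tau_0$ put $g_\tau:=[(\tau-(f^*)^\alpha)_+^{1/\alpha}]$. The continuous function $B(g_\tau,f^*)$ equals $\tau_0$ for $\tau$ near $\tau_0$, and tends to $B(u,f^*)$ as $\tau\to\infty$. Choose $\tau$ at which it equals $B$. By~(\ref{dual1}),
\[
\Big(\int h_{-1,\tau}(f^*)\Big)^{\alpha/p}H(g_\tau)^{1/p}=\tau-B\le\Big(\int h_{-1,\tau}(f^*)\Big)^{\alpha/p}C^{1/p}.
\]
So $H(g_\tau)\le C$, and $(g_\tau,f^*)$ is the required pair.

Suppose next that $\alpha>1$. Lemma~\ref{dual2} with $\varepsilon=-1$ gives
\[
B(g^*,f_\tau)+\gamma_\tau H(f_\tau)\le B+\gamma_\tau A.
\]
We have $A>c$ by~(\ref{unif}), and $H(f_\tau)\to c$ as $\tau\to\infty$. If $H(f_\tau)=A$ for some $\tau$, let $f_0$ be that density $f_\tau$. Otherwise $H(f_\tau)<A$ for all $\tau$, and we let $f_0$ be a limit point of $f_\tau$ as $\tau\to0$. Such a point exists because the densities that are functions of $g^*$ form a compact simplex. Moreover $\gamma_\tau\to0$ as $\tau\to0$, since $z_\tau(-g^*)\le\tau^{1/\alpha}$.

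In both cases $f_0$ is a function of $g^*$ with $H(f_0)\le A$ and $B(g^*,f_0)\le B$. Since $B(g^*,u)=c>B$, some mixture $f'$ of $f_0$ and $u$ has $B(g^*,f')=B$. By convexity $H(f')\le A$, so $(g^*,f')$ is the required pair.
\end{proof}

\end{document}
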